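# A Connection Between Score Matching and General Position: An Exact Formula for Every Distribution and Every Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

On flat data at vanishing noise, the denoising score matching loss equals the local intrinsic dimension (LID). On real data it is a curve indexed by the noise level, and it has been unclear what this curve measures. Dimension is useful because it predicts how objects in general position project, add and intersect. We ask whether the loss curve makes such predictions when there is no manifold.

We prove that it does. Rotate a sample from an arbitrary distribution at random, add Gaussian noise, and pass the result through an arbitrary channel. The information transmitted about the sample equals an explicit one-parameter minimum, up to an error that is uniformly small per dimension. The distribution enters only through its loss curve at that sample. No independence, convexity or smoothness is assumed of the data or of the channel. The theorem gives exact formulas for sums, projections and posteriors of arbitrary distributions, and for the optimal list-reconstruction error.

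## 1 Introduction

Diffusion models have become practical estimators of LID [2, 3]. Yeats et al. [1] observed that the training objective is itself such an estimator. If a $d$-dimensional manifold is flat and uniformly sampled at the scale of the noise, then the optimal denoising score matching (DSM) loss is $d$. Their image experiments fall outside this regime: the estimate ranges from nearly the latent dimension down to zero as the noise grows. There is then no single $d$ to compare it with.

One can instead ask whether the loss does the work of a dimension. Take subspaces of $\mathbb R^n$ of dimensions $d$ and $d'$ in general position. A rank-$k$ projection of the first has dimension $\min(d,k)$. Their sum has dimension $\min(d+d',n)$, and their intersection has dimension $(d+d'-n)_+$. These rules explain why dimension governs compression, source separation and inverse problems.

We prove exact versions of all three rules for the loss curve, at finite noise and at almost every data point. Our contributions are:

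- A formula for the information carried by **any channel** about **any distribution** in general position (Theorem 3.3). The channel may be a quantizer, a neural encoder, or interference from a second dataset.
- Exact laws for the loss curve of a sum, the information in a linear measurement, and the loss curve of a posterior (Corollaries 3.5–3.7).
- A proof that uses coordinates on neither side. It combines one integration by parts on the rotation group with a uniqueness theorem for concave functions of a $2\times2$ matrix.

## 2 Background and Related Work

**Denoising and Information.** Let $\epsilon^*_\sigma$ be the optimal noise predictor for a distribution $\mu$, and let $G\sim\mathcal N(0,I_n)$. The pointwise loss and its area are
$$\mathcal L(x,\sigma)=\mathbb E\,|G-\epsilon^*_\sigma(x+\sigma G)|^2,\qquad J_x(s)=\int_{1/\sqrt s}^\infty\mathcal L(x,\sigma)\,\frac{d\sigma}{\sigma}.$$
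The pointwise I-MMSE identity [6] states that
$$J_x(s)=-\mathbb E\log\int e^{\sqrt s\langle G,x'-x\rangle-s|x'-x|^2/2}\,\mu(dx').\tag{1}$$
The small-noise limit of the average loss is the MMSE dimension of Wu and Verdú [5]. Statistical guarantees for diffusion-based LID estimation assume a manifold [4].

**General Position.** Projection and intersection theorems for Hausdorff dimension [7] concern the limit of infinite resolution. The approximate kinematic formula [8] is sharp in high dimension but requires convex cones. For arbitrary distributions and Gaussian measurements, covering numbers give the measurement complexity up to constant factors [9].

**Replica Formulas.** For i.i.d. signals and coordinatewise channels, statistical physics predicts the information carried by a rotationally invariant matrix [10]. The closest antecedent of our formula is due to Reeves [11]. He conjectured that information in networks of such models is additive after a Legendre transform of each component's Gaussian-noise curve. The published proofs we know of require a Gaussian matrix or a Gaussian factor [12], or a linear channel at high temperature [13]. Recent work matches message-passing fixed points with the predicted equations [14]. We know of no earlier formula in which both the signal and the channel are arbitrary.

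**Proof Techniques.** The Hamilton–Jacobi approach to inference is due to Mourrat, and the use of convexity to select a solution is due to Chen, Mourrat and Xia [15]. Integration by parts on compact groups is the standard Schwinger–Dyson method [16]. We also use the single-crossing argument of [17] and Topkis's monotonicity argument [18].

## 3 Score Matching in General Position

Fix a noise level $\tau>0$ and a constant $B\ge1$, and put $S=\tau^{-2}$. Let $\mu$ be any distribution supported in $\{x\in\mathbb R^n: B^{-1}\le|x|^2/n\le B\}$. Data with bounded coordinates satisfy this after a translation, which leaves the loss unchanged.

A Gaussian cloud of variance $w$ has average loss $nw/(w+\sigma^2)$; this is the thick point of [1, Appendix B]. Its area is $\frac n2\log(1+ws)$.

**Definition 3.1 (Excess Area).** For $w\ge0$, let
$$\kappa_x(w)=\max_{0\le s\le S}\Big\{J_x(s)-\frac n2\log(1+ws)\Big\}=\sup_{\sigma\ge\tau}\int_\sigma^\infty\Big(\mathcal L(x,u)-\frac{nw}{w+u^2}\Big)\frac{du}u .$$

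**Definition 3.2 (General Position).** Let $X\sim\mu$, let $O$ be uniform on $SO(n)$, and let $W,G$ be standard Gaussian vectors, all independent. A *channel* is any Markov kernel on $\mathbb R^n$. It receives $Z=OX+\tau W$ and outputs $Y$. The observer sees $(O,Y)$.

Write $q_v(y\mid m)$ for the density of the output when the input is $\mathcal N(m,vI)$. Such densities exist for every channel (Appendix A.4). The information transmitted about $X$ is
$$\iota=\log\frac{q_{\tau^2}(Y\mid OX)}{p(Y\mid O)},\qquad p(y\mid O)=\int q_{\tau^2}(y\mid Ox)\,\mu(dx),$$
so that $\mathbb E\,\iota=I(X;Y\mid O)$. For $b=|X|^2/n$ and $0\le w\le b$, put
$$M_w=\Big(1-\frac wb\Big)OX+\sqrt{w\Big(1-\frac wb\Big)}\,G,\qquad \iota_w=\log\frac{q_{\tau^2}(Y\mid OX)}{q_{\tau^2+w}(Y\mid M_w)}.$$
If $OX$ were $\mathcal N(0,bI)$, its law given $M_w$ would be $\mathcal N(M_w,wI)$. Thus $\iota_w$ is the information that the channel carries about a Gaussian cloud of variance $w$ with known centre. Its definition does not involve $\mu$.

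**Theorem 3.3 (General Position Formula).** *For every $\varepsilon>0$ there is $n_0=n_0(\varepsilon,\tau,B)$ such that, for all $n\ge n_0$, every $\mu$ and every channel, with probability at least $1-\varepsilon$,*
$$\Big|\,\iota-\min_{0\le w\le b}\big\{\iota_w+\kappa_X(w)\big\}\Big|\le\varepsilon n .$$

The proof is in Appendices A.1–A.4. Informally, the data may be exchanged for a Gaussian cloud of any variance at a price equal to the excess area, and the cheapest exchange is exact. Beyond the norm and the loss curve of the sample, nothing about the data affects the answer at order $n$.

**Remark 3.4 (Stratified Data).** The minimum is taken separately at each sample. Points on different strata may select different values of $w$, so the formula needs the local loss and not its average over the dataset.

Below, $o_P(n)$ denotes a term that, divided by $n$, tends to zero in probability uniformly over the distributions and channels. The corollaries are proved in Appendix A.5.

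### 3.1 Connection with Sums and Projections

**Corollary 3.5 (Sums).** *Let $X'$ be independent of everything else, with any law satisfying $|X'|^2\le Bn$. Let $J'$ be the area function of its law, and $J^+$ that of the law of $OX+X'$ given $O$. Then*
$$J^+_{OX+X'}(S)=\min_{0\le w\le b}\Big\{\kappa_X(w)+J'_{X'}\Big(\frac1{\tau^2+w}\Big)+\frac n2\log\Big(1+\frac w{\tau^2}\Big)\Big\}+o_P(n).$$

Since $\tau$ is arbitrary, the two area functions determine the area function of the sum. Adding $\frac n2\log(2\pi e\tau^2)$ gives the pointwise entropy of $OX+X'+\tau W$. In general position, then, the entropy of a sum has an exact value, where the entropy power inequality gives only a bound.

**Corollary 3.6 (Projections).** *Let $A$ be a $k\times n$ matrix with $k\le n$ and $\|A\|\le1$. For $Y=AOX+\mathcal N(0,\tau^2I_k)$,*
$$\iota=\min_{0\le w\le b}\Big\{\kappa_X(w)+\frac12\log\det\Big(I+\frac w{\tau^2}AA^\top\Big)\Big\}+o_P(n).$$

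For i.i.d. coordinates this is the replica potential of [10, 13], here with no restriction on the temperature.

To recover the classical rules, put $\sigma^2=\tau^2+w$. If $\mathcal L(x,\cdot)\le n$, then Definition 3.1 gives
$$J_x(\sigma^{-2})-\tfrac n2\log2\le\kappa_x(w)\le J_x(\sigma^{-2}).$$
Suppose the two losses equal $d$ and $d'$ on $[\tau,1]$. Up to $O(n)$, Corollary 3.5 then minimizes $(d+d')\log\frac1\sigma+n\log\frac\sigma\tau$, which gives $\min(d+d',n)\log\frac1\tau$. In the same way, Corollary 3.6 gives $\min(d,k)\log\frac1\tau$ for an orthogonal projection.

### 3.2 Connection with Intersections and Reconstruction

Conditioning on $Y$ intersects the data with the inputs that explain $Y$. For $h\ge0$, define
$$\mathcal F(h)=\min_{0\le w\le b}\ \max_{0\le s\le S}\Big\{\iota_w+J_X(h+s)-\frac n2\log(1+ws)\Big\}.$$

**Corollary 3.7 (Posteriors).** *Fix $h>0$ and put $\mathcal E_h=2(\mathcal F(h)-\mathcal F(0))/h$.*

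1. *The area function of the posterior law of $X$ given $(O,Y)$ satisfies $J^{\rm post}_X(h)=\mathcal F(h)-\mathcal F(0)+o_P(n)$.*
2. *Every list of $e^{o(n)}$ candidates $c$ computed from $(O,Y)$ has $\min_c|X-c|^2\ge\mathcal E_h-o_P(n)$.*
3. *Some randomized list of $\lceil e^{3Bhn}\rceil$ candidates computed from $(O,Y)$ has $\min_c|X-c|^2\le\mathcal E_h+o_P(n)$.*

Letting $h\downarrow0$ after $n\to\infty$ identifies the optimal error for subexponential lists. Lists are needed in this generality, because a channel may fail to distinguish $z$ from $-z$.

## 4 Discussion

**Additivity of the Loss.** Suppose the optimum in Corollary 3.5 is interior. Let $\sigma_1$ attain the supremum defining $\kappa_X(w)$, and let $\sigma_2^2=\tau^2+w$. Let $\mathcal L^+$ be the loss predicted by differentiating the right side in $\tau$. The stationarity equations give
$$\mathcal L^+=\mathcal L(X,\sigma_1)+\mathcal L'(X',\sigma_2).$$
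So the predicted losses add, each read at a noise level raised by the other source. The corollary proves the integrated form of this statement.

**Trained Models.** For a network $\epsilon_\theta$, let $\Delta_x=\int_\tau^\infty\mathbb E|(\epsilon_\theta-\epsilon^*_\sigma)(x+\sigma G)|^2\,d\sigma/\sigma$. By Cauchy–Schwarz, using its loss in place of $\mathcal L$ changes the formula of Theorem 3.3 by at most $\Delta_X+2\sqrt{\Delta_XJ_X(S)}$.

**Limitations.** The proof uses compactness and gives no bound on $n_0$. The error is relative to the ambient dimension, so the theorem is informative when the loss is a constant fraction of $n$, as in the benchmarks of [1]. The random rotation is essential, since a fixed channel can be aligned with the data. The decoder in Corollary 3.7 is not efficient.

## 5 Conclusion

The DSM loss has a precise meaning without a manifold and without a small-noise limit. Its curve at a point determines how much any channel in general position reveals about that point. The usual rules for projecting, adding and intersecting dimensions extend to exact laws for this curve.

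## A Proofs

We argue along an arbitrary sequence of instances with $n\to\infty$, which is equivalent to the uniform statements. We write $\mathbb S$ for the sphere of radius $\sqrt n$. The *information density* of an observation is the logarithm of its likelihood at the true signal divided by its marginal density. We use the following standard facts.

- **(F1)** Suppose $\mu$ has diameter $D=O(\sqrt n)$ and $x$ is in its support. Then $0\le J_x'\le D^2/2$. By Gaussian concentration, the variable averaged in (1) is within $O_P(\sqrt n)$ of $J_x(s)$. That variable is the information density of $\sqrt s\,X+G$ given $X=x$.
- **(F2)** [19] Let $\mathbf X$ be a bounded random matrix and $R=\mathbf X\Lambda+\mathbf W\Lambda^{1/2}$, with $\Lambda\succeq0$ and $\mathbf W$ standard Gaussian. Put $e=\mathbf X-\mathbb E[\mathbf X\mid R]$, and let $\Omega$ be the posterior covariance of all entries of $\mathbf X$. Then $2I(\mathbf X;R)$ is concave in $\Lambda$. Its gradient is $\mathbb E\,e^\top e$, which is nonincreasing in $\Lambda$. Along $\Lambda+tI$, we have $\frac d{dt}\mathbb E|e|^2=-\mathbb E\|\Omega\|_F^2$.
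- **(F3)** [20] Let $U$ be a bounded function of the signal and the data already seen. Observing $dr_t=U\,dt+d\beta_t$ on $[0,h]$, with $\beta$ an independent Brownian motion, increases the information density by $\int_0^h\langle U-\hat U_t,d\beta_t\rangle+\frac12\int_0^h|U-\hat U_t|^2dt$. Here $\hat U_t$ is the posterior mean at time $t$.
- **(F4)** [21, §§24–25] At an interior point, the superdifferential $\partial f$ of a concave function is the convex hull of the limits of nearby gradients. These gradients may be taken from any set of full measure. If concave functions $f_n$ converge to $f$ and $P_n\to P$, then supergradients of $f_n$ at $P_n$ approach $\partial f(P)$.
- **(F5)** [22] A function on $SO(n)$ that is $1$-Lipschitz in Frobenius norm has variance $O(1/n)$.

### A.1 A Uniqueness Theorem

For symmetric $2\times2$ matrices, write $C=P^{-1}$ and define
$$\mathcal D=\{P\succ0:\ P_{aa}\le1+S,\ C_{aa}\le1\ \text{ for }a=1,2\},\qquad Q(P,V)=P_{12}V_{12}+P_{12}^2\det V .$$
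The set $\mathcal D$ is compact and convex, with nonempty interior. Call a continuous concave function $f$ on $\mathcal D$ *admissible* if its gradients at interior points satisfy:

- **(a)** $0\preceq\nabla f(P)\preceq C$;
- **(b)** $P\prec P'$ implies $\nabla f(P)\succeq\nabla f(P')$;
- **(c)** $Q(P,\nabla f(P))=0$ for almost every $P$.

By (F4), (a) and (b) extend to all supergradients, and $Q(P,\cdot)$ vanishes at every extreme point of $\partial f(P)$. Also by (F4), property (b) passes to limits of concave functions.

**Lemma A.1.** *If $f$ is admissible, then $Q(P,V)\le0$ for every interior $P$ and every $V\in\partial f(P)$.*

*Proof.* The function $\phi=Q(P,\cdot)$ is convex along every positive semidefinite direction $\Delta$, because $\det\Delta\ge0$. Let $\mathcal S$ be the superdifferential, at an interior point, of any concave function satisfying (b). We show by induction on $\dim\mathcal S$ that $\phi$ attains its maximum over $\mathcal S$ at an extreme point. This proves the lemma.

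Dimension zero is trivial. Otherwise consider the directional derivative $h(\Delta)=\min_{V\in\mathcal S}\operatorname{tr}(V\Delta)$. It is a limit of rescalings of the function, so it satisfies (b). Its superdifferentials are the exposed faces of $\mathcal S$, and $\partial h(0)=\mathcal S$.

Take $V_+\in\partial h(-I)$ and $V_-\in\partial h(I)$. By (b), $V_+\succeq V\succeq V_-$ for all $V\in\mathcal S$. So $V_+-V_-$ is nonzero and positive semidefinite. Each point of $\mathcal S$ lies on a segment in this direction whose ends are in the relative boundary, and $\phi$ is largest at one of the ends. That end lies in a proper exposed face, to which the induction hypothesis applies. Extreme points of a face are extreme in $\mathcal S$. ∎

**Lemma A.2.** *Two admissible functions that agree on diagonal matrices are equal.*

*Proof.* Call them $f$ and $g$. The function
$$p(P)=\tfrac12\operatorname{tr}P^2-\sum_a\log\Big(1-\frac{P_{aa}}{1+S}\Big)-\sum_a\log(1-C_{aa})$$
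is nonnegative and diverges at the boundary of $\mathcal D$. For $\varepsilon>0$, let $P$ be an interior minimizer of $f-g+\varepsilon p$. We show that $P$ is diagonal.

We have $\varepsilon\nabla p=E-N$. Here $E$ is $\varepsilon P$ plus a nonnegative diagonal matrix, and $N=C\Theta C$ with $\Theta$ nonnegative and diagonal. Let $V$ be an extreme point of $\partial f(P)$. By minimality,
$$g(P+\Delta)-g(P)\le\operatorname{tr}\big((V+E-N)\Delta\big)+o(\|\Delta\|).$$
Since $g$ is concave, $V'=V+E-N$ lies in $\partial g(P)$. Thus $Q(P,V)=0$, and $Q(P,V')\le0$ by Lemma A.1.

Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[A,A]=\det A$, namely $[A,A']=\frac12\operatorname{tr}(\operatorname{adj}(A)A')$. It is nonnegative on pairs of positive semidefinite matrices. We have
$$N_{12}=C_{12}\operatorname{tr}(\Theta C),\qquad 2[C,N]=\det C\cdot\operatorname{tr}(\Theta C),\qquad C_{12}=-P_{12}\det C .$$
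Hence $N_{12}=-2P_{12}[C,N]$. Now evaluate $Q(P,\cdot)$ at $V+E=V'+N$ in both ways:
$$\varepsilon P_{12}^2+P_{12}^2\,[E,2V+E]=Q(P,V')+P_{12}^2\,[N,2V'+N-2C].$$
By (a),
$$2V'+N-2C=(V-C)+(V'-C)+E\preceq E,\qquad N=V+E-V'\preceq2V+E .$$
Therefore $[N,2V'+N-2C]\le[N,E]\le[2V+E,E]$. It follows that $\varepsilon P_{12}^2\le0$, so $P$ is diagonal.

Consequently $f-g+\varepsilon p\ge0$ throughout the interior. Let $\varepsilon\to0$, and then exchange $f$ and $g$. ∎

### A.2 The Candidate Solution

**Lemma A.3.** *Let $k_1,k_2$ be continuous on $[0,1]$, and let $\Psi(P,w)=\log\det\big(I+(P-I)\operatorname{diag}(w)\big)$. Then*
$$g(P)=\min_{w\in[0,1]^2}\{\Psi(P,w)+k_1(w_1)+k_2(w_2)\}$$
*is admissible.*

*Proof.* For $w>0$, the function $\Psi(\cdot,w)$ is concave with gradient
$$V(P,w)=\big(P+\operatorname{diag}(w)^{-1}-I\big)^{-1}.$$
This matrix lies between $0$ and $C$, decreases in $P$, and increases in $w$. It satisfies $Q(P,V)=0$ because $(V^{-1})_{12}=P_{12}$. These properties extend to $[0,1]^2$ by continuity. So $g$ is continuous and concave, and where it is differentiable its gradient is $V(P,w)$ for any minimizer $w$. This gives (a) and (c).

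For (b), let $P\prec P'$ have minimizers $w$ and $w'$. It suffices to show that $w'\le w$. We have
$$\Psi=\log\big(1+(P_{11}-1)w_1\big)+\log(1+sw_2),\qquad s=P_{22}-1-\frac{P_{12}^2\,w_1}{1+(P_{11}-1)w_1}.\tag{2}$$
The number $1+s$ is a Schur complement of $P+\operatorname{diag}(1/w_1-1,0)$. So $s$ is strictly increasing in $P$ and nonincreasing in $w_1$, and $s\ge1/C_{22}-1\ge0$. Hence $\partial_{w_2}\Psi=s/(1+sw_2)$ is strictly increasing in $P$ and nonincreasing in $w$. By symmetry, so is $\partial_{w_1}\Psi$.

Suppose $w'\not\le w$. Then $w'-w\wedge w'=w\vee w'-w$ is nonnegative and nonzero, so
$$\Psi(P',w')-\Psi(P',w\wedge w')>\Psi(P,w\vee w')-\Psi(P,w).$$
The function $k_1+k_2$ changes by the same amount over the two increments. After adding that amount, optimality makes the left side at most $0$ and the right side at least $0$. This is a contradiction. ∎

### A.3 Two Distributions on a Sphere

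Let $\pi=\mu_1\otimes\mu_2$, where $\mu_1,\mu_2$ are arbitrary laws on $\mathbb S$. For $O=(O_1,O_2)\in SO(n)^2$ and $x=(x_1,x_2)$, write $Ox$ for the $n\times2$ matrix $(O_1x_1,O_2x_2)$. For $m\in\mathbb R^{n\times2}$, put
$$H_P(\xi)=-\tfrac12\operatorname{tr}(P\xi^\top\xi),\qquad \Phi^\pi(P,O,m)=-\frac2n\log\int e^{H_P(Ox'-m)}\,\pi(dx')-2 .$$
Fix $x,a\in\mathbb S^2$ and $m$ with columns of norm at most $2\sqrt n$. Draw $O_1,O_2$ independently and uniformly subject to $Ox=a$. By rotation invariance, the mean of $\Phi^\pi$ depends on $(a,m)$ only through the $4\times4$ Gram matrix $\Gamma$ of $(a-m,m)/\sqrt n$. Call this mean $F_x(P,\Gamma)$.

The function $\Phi^\pi$ is bounded and Lipschitz in $(P,O,m/\sqrt n)$ for the operator norms, uniformly in $n$ and $\pi$. This has two consequences.

- By (F5) on $SO(n-1)^2$, the variance of $\Phi^\pi$ about $F_x$ is $O(1/n)$.
- The functions $F_x$ are uniformly bounded and equicontinuous on a fixed compact set of pairs $(P,\Gamma)$. Indeed, realize $\Gamma$ by the columns of $\sqrt n\,\Gamma^{1/2}$. Nearby Gram matrices then give nearby $(a,m)$, and each column of $a$ can be moved by a rotation close to $I$.

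Let $\Sigma_\rho=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$, and define
$$\rho_*=\sqrt{\frac S{1+S}},\quad P_*=\Sigma_{\rho_*}^{-1}\in\mathcal D,\quad \Gamma_*=\Sigma_{\rho_*}\oplus0,\quad s(w)=\frac{S(1-w)}{1+Sw}.$$

**Proposition A.4.** *For $X\sim\pi$, with $\kappa$ computed from $\mu_1$ and $J$ from $\mu_2$,*
$$\frac n2F_X(P_*,\Gamma_*)=\min_{0\le w\le1}\Big\{\kappa_{X_1}(w)+\frac n2\log(1+Sw)+J_{X_2}(s(w))\Big\}+o_P(n).$$

*Proof.* Suppose that, along a subsequence, the two main terms differ by more than $\varepsilon n$ on a set of mass at least $\varepsilon$.

**1. A homogeneous subset.** By Arzelà–Ascoli, the functions $F_x$ can be covered by at most $\varepsilon n$ uniform balls whose radius tends to zero. After passing to a subsequence, the exceptional set therefore contains a set $\mathcal X_n$ with $\pi(\mathcal X_n)\ge1/n$ on which $F_x$ converges uniformly to one continuous function $F$. Put $\pi_n=\pi(\cdot\mid\mathcal X_n)$. This need not be a product measure.

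**2. A family of inference problems.** Let $P\in\mathcal D$ and $|\rho|<1$ satisfy $\Lambda=P-\Sigma_\rho^{-1}\succeq0$. Model $(\rho,P)$ is defined as follows.

- Draw $X\sim\pi_n$.
- Draw $O$ with Haar density proportional to $\exp H_{\Sigma_\rho^{-1}}(OX)$, and put $\mathbf X=OX$. The normalizing constant does not depend on $X$.
- Observe $O$ and $R=\mathbf X\Lambda+\mathbf W\Lambda^{1/2}$.

Put $m=RC$. The likelihood of $x$ is $e^{H_P(Ox-m)}$, up to a factor that depends only on $R$.

The cosine of the angle between the columns of $\mathbf X$ has density proportional to $(1-t^2)^{(n-3)/2}e^{nt\rho/(1-\rho^2)}$. It therefore tends to $\rho$. Put $\xi=\mathbf X-m=(\mathbf X\Sigma_\rho^{-1}-\mathbf W\Lambda^{1/2})C$. The Gram matrix of $(\xi,m)/\sqrt n$ then tends in probability to $C\oplus(\Sigma_\rho-C)$.

Given $(X,\mathbf X,m)$, the rotations are independent and uniform subject to $OX=\mathbf X$. Hence, in probability,
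$$\Phi^\pi(P,O,m)\to f^\rho(P):=F\big(P,\ C\oplus(\Sigma_\rho-C)\big).$$
The ratio $\int e^{H_P}d\pi\big/\int e^{H_P}d\pi_n$ is at least $1/n$. It is a likelihood ratio, so its mean is at most $1$. Thus $\Phi^{\pi_n}$ has the same limit.

Let $\iota^{\rho,P}$ be the information density of $(O,R)$. Since $H_P(\xi)/n\to-1$ and $|\iota^{\rho,P}|=O(n+|\mathbf W|^2)$,
$$\tfrac2n\,\iota^{\rho,P}\to f^\rho(P)\quad\text{in }L^1.\tag{3}$$

**3. The limit does not depend on $\rho$.** Suppose $P\succ\Sigma_\rho^{-1}$ and $P\succ\Sigma_{\rho'}^{-1}$, and work in model $(\rho,P)$. Let $\Pi$ project onto the plane spanned by the columns $m_1,m_2$. Since $\Sigma_\rho-C\succ0$ and $\xi^\top m=o_P(n)$, we have $|\Pi\xi|=o_P(\sqrt n)$.

The matrices $\Sigma_\rho-C$ and $\Sigma_{\rho'}-C$ have the same diagonal. So there is a rotation $T$ of this plane, depending only on $m$, such that $m'=(Tm_1,m_2)$ has limiting normalized Gram matrix $\Sigma_{\rho'}-C$. Extend $T$ by the identity and put $O'=(TO_1,O_2)$.

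The new residual is $O'X-m'=(T\xi_1,\xi_2)=\xi+o_P(\sqrt n)$. Moreover, $O'$ is conditionally uniform subject to the value of $O'X$. Hence $\Phi^\pi(P,O',m')\to f^{\rho'}(P)$.

The true signal is distributed as a posterior sample. So for some $\delta_n\to0$, with probability tending to one, the posterior gives mass at least $1/2$ to
$$\{x:|\Pi(O_1x_1-m_1)|\le\delta_n\sqrt n\}.$$
On this set, $H_P(O'x-m')=H_P(Ox-m)+o(n)$. Using also $\pi\ge\pi_n/n$, we obtain $\Phi^\pi(P,O',m')\le\Phi^{\pi_n}(P,O,m)+o_P(1)$. Thus $f^{\rho'}(P)\le f^\rho(P)$, and equality follows by symmetry.

For every $P\in\mathcal D$ the choice $\rho=C_{12}$ is allowed, because then $\Sigma_\rho-C=\operatorname{diag}(1-C_{aa})\succeq0$. Define $f(P)=f^{C_{12}}(P)$, which is continuous on $\mathcal D$. The open sets $\mathcal U_\rho=\{P\in\operatorname{int}\mathcal D:P\succ\Sigma_\rho^{-1}\}$ cover the interior, and $f=f^\rho$ on $\mathcal U_\rho$.

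**4. Concavity and properties (a) and (b).** Fix $\rho$. By (3), $f$ is the limit on $\mathcal U_\rho$ of
$$\tfrac2nI(X;O)+\tfrac2nI(\mathbf X;R\mid O).$$
The first term does not depend on $P$. By (F2), the second is concave with nonincreasing gradient
$$V_n(P)=\tfrac1n\mathbb E\,e^\top e,\qquad e=\mathbf X-\mathbb E[\mathbf X\mid O,R].$$
Since $m$ is an estimator of $\mathbf X$, we have $0\preceq V_n\preceq\frac1n\mathbb E\,\xi^\top\xi\to C$.

Thus $f$ is locally concave, hence concave, and (F4) gives (a). It also gives (b), because $P\in\mathcal U_\rho$ and $P\prec P'\in\operatorname{int}\mathcal D$ imply $P'\in\mathcal U_\rho$.

**5. Concentration of inner products.** The last identity in (F2) gives $\int_{\mathcal U_\rho}\mathbb E\|\Omega\|_F^2\,dP=O(n)$. By Fatou's lemma, almost every $P\in\mathcal U_\rho$ is a point of differentiability of $f$ at which $\mathbb E\|\Omega\|_F^2=o(n^2)$ along a subsequence. Fix such a point and subsequence, and put $V=\nabla f(P)$. We claim that
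$$e^\top e/n\to V\quad\text{in probability}.\tag{4}$$

For $u\in\mathbb R^2$, add the observation in (F3) with $U=\mathbf Xu$. The enlarged experiment is equivalent to model $(\rho,P+huu^\top)$. The stochastic integral is $O_P(\sqrt n)$, so (3) gives
$$\frac1{nh}\int_0^h|U-\hat U_t|^2dt\to\frac{f(P+huu^\top)-f(P)}h .$$
For $t\le h$,
$$\tfrac1n\mathbb E|\hat U_t-\hat U_0|^2\le u^\top\big(V_n(P)-V_n(P+huu^\top)\big)u .$$
By (F4), this tends to zero as $n\to\infty$ and then $h\to0$. Hence $|eu|^2/n\to u^\top Vu$ for every $u$, which proves (4).

Let $x^1,x^2,x^3$ be independent posterior samples. Put $\mathbf x^\ell=Ox^\ell$, and let $e^\ell$ be its deviation from the posterior mean. Each $e^\ell$ satisfies (4). Two other kinds of inner product are $o_P(n)$:

- Between columns of $e^\ell$ and $e^{\ell'}$ with $\ell\ne\ell'$, the conditional second moment is at most $\|\Omega\|_F^2$.
- Between a column of $e^\ell$ and an observed vector $z$ with $|z|=O_P(\sqrt n)$, it is at most $\|\Omega\|_F|z|^2$.

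**6. Property (c).** With the other variables fixed, the joint density of $(O,R,x^1,x^2)$ depends on $O_1$ through
$$e^{H_P(Ox^1-m)}\,e^{H_P(Ox^2-m)}\Big/\int e^{H_P(Ox-m)}\,\pi_n(dx).$$
For $i<j$, let $L_{ij}=E_{ij}-E_{ji}$, where $E_{ij}$ is a matrix unit. Let $D_{ij}$ differentiate along $O_1\mapsto e^{tL_{ij}}O_1$. Let $u,v$ be the two columns of $\mathbf x^1-\mathbf x^2$, and let $\zeta^\ell$ be the first column of $(\mathbf x^\ell-m)P$. Then
$$D_{ij}H_P(Ox^\ell-m)=-\langle\zeta^\ell,L_{ij}\mathbf x_1^\ell\rangle,\qquad \sum_{i<j}D_{ij}\langle v,L_{ij}u\rangle=-(n-1)\langle u,v\rangle .$$
Integrate by parts against Haar measure with test function $\langle v,L_{ij}u\rangle$, and sum over $i<j$. This gives
$$(n-1)\,\mathbb E\langle u,v\rangle+\mathbb E[\Xi^1+\Xi^2-\Xi^3]=0,\qquad \Xi^\ell=\langle v,\zeta^\ell\rangle\langle u,\mathbf x_1^\ell\rangle-\langle v,\mathbf x_1^\ell\rangle\langle u,\zeta^\ell\rangle .$$
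The term $\Xi^3$ comes from differentiating the denominator.

By Step 5, $\langle u,v\rangle/n\to2V_{12}$ and $\Xi^3/n^2\to0$. For $\ell=1,2$,
$$\Xi^\ell/n^2\to(VP)_{21}V_{11}-V_{12}(VP)_{11}=P_{12}\det V .$$
These normalized variables are bounded in $L^2$, so their expectations converge. Therefore $V_{12}+P_{12}\det V=0$. Countably many sets $\mathcal U_\rho$ cover the interior, so $f$ is admissible.

**7. The diagonal.** In model $(0,I+\operatorname{diag}(s_1,s_2))$, the integral defining $\Phi^\pi$ factorizes. By (1),
$$\mathbb E[\Phi^\pi\mid X=x]=\tfrac2n\big(J_{x_1}(s_1)+J_{x_2}(s_2)\big).$$
So $\frac2nJ_{x_a}$ converges to a function $f_a$, uniformly on $[0,S]$ and over $x\in\mathcal X_n$. Moreover, $f(I+\operatorname{diag}s)=f_1(s_1)+f_2(s_2)$. Put
$$k_a(w)=\max_{0\le s\le S}\{f_a(s)-\log(1+ws)\}.$$
We claim that
$$f_a(s)=\min_{0\le w\le1}\{\log(1+ws)+k_a(w)\}\qquad(0\le s\le S).\tag{5}$$

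The inequality $\le$ is immediate. For the reverse, (3) shows that $f_a$ is the limit of $f_{a,n}(s)=\frac2nI(X_a;\sqrt sX_a+G)$ under $\pi_n$. The derivative $\eta=f_{a,n}'$ satisfies $\eta(0)\le1$. By (F2) and Cauchy–Schwarz, $\eta'\le-\eta^2$. So $1/\eta(s)-s$ is nondecreasing and at least $1$.

Given $s$, choose $w$ with $1/w=1/\eta(s)-s$, or $w=0$ if $X_a$ is constant. Then $s$ maximizes $t\mapsto f_{a,n}(t)-\log(1+wt)$. A limit point of these values of $w$ gives equality in (5).

**8. Conclusion.** By (5), the function $g$ of Lemma A.3 agrees with $f$ on diagonal matrices. Lemma A.2 gives $f=g$.

At $P_*$ we have $P_{aa}=1+S$ and $P_{12}^2=S(1+S)$, so the number $s$ in (2) is $s(w_1)\in[0,S]$. Minimizing over $w_2$ by means of (5),
$$F(P_*,\Gamma_*)=f(P_*)=\min_{0\le w\le1}\{k_1(w)+\log(1+Sw)+f_2(s(w))\}.$$
So the two main terms of the proposition differ by $o(n)$ uniformly on $\mathcal X_n$. This contradicts the choice of $\mathcal X_n$. ∎

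### A.4 Proof of Theorem 3.3

Let $\varphi_v$ be the density of $\mathcal N(0,vI)$. Let $K_y(dz)$ be the conditional law of a standard Gaussian input given the output $y$, divided by $\varphi_1(z)$. Relative to the output law for that input, Bayes' rule gives the densities
$$q_v(y\mid m)=\int\varphi_v(z-m)\,K_y(dz).$$
The plan is to apply Proposition A.4 with the channel's own posterior as the second distribution.

**1. Reduction to a sphere.** Split the support of $\mu$ into $O(\sqrt n)$ shells of width one. Discard those of mass below $1/n$, and condition on the shell containing $X$.

Replacing $\mu$ by its conditional law changes $\log p(Y\mid O)$ by $O_P(\log n)$, by the likelihood ratio argument in Step 2 of Proposition A.4. The old $J_X(s)$ minus the new one is at most $\log n$. Its mean over the shell is a relative entropy, hence nonnegative. So this difference is $O_P(\log n)$, and by (F1) it is $o_P(n)$ uniformly on $[0,S]$.

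The statement is invariant under rescaling, so we may assume $|X|=\sqrt n+O(1)$. The rescaled $\tau$ lies in a compact subset of $(0,\infty)$, and we pass to a subsequence on which it converges. Both sides of Proposition A.4, divided by $n$, are equicontinuous in $S$. We may therefore apply it with the varying value of $S$.

Let a bar denote radial projection onto $\mathbb S$, and let $\mu_1$ be the law of $\bar X$. By (1), the projection changes $J$ by $O(\sqrt n)$.

**2. A Gaussian input.** Let $\chi^2$ be an independent chi-squared variable with $n$ degrees of freedom. Put $G_0=\chi\,O\bar X/\sqrt n$. Then $G_0$ is standard Gaussian, is independent of $X$, and satisfies $|G_0-OX|=O_P(1)$.

Feeding $Z=G_0+\tau W$ to the channel shifts a Gaussian mean by $O_P(1)$. The old and new joint laws are therefore mutually contiguous, and $o_P$ statements transfer between them. We work under the new law, keeping $p(y\mid O)$ as the same function.

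The output now has density $q_*(y)=q_{1+\tau^2}(y\mid0)$. Given $Y$, the variables $X$ and $Z$ are independent, and $Z$ has law $\nu_Y=\varphi_{1+\tau^2}K_Y/q_*(Y)$. Put
$$\mathcal A=\Big\{z:\big|\,|z|-\sqrt{(1+\tau^2)n}\,\big|\le n^{1/4}\Big\}.$$
Then $Z\in\mathcal A$ with probability tending to one. Let $\mu_2$ be the radial projection of $\nu_Y(\cdot\mid\mathcal A)$.

**3. Equicontinuity.** Let $v_1=2+\tau^2$, and consider $\tau^2\le v\le v_1$ and $|m|\le2\sqrt n$. Uniformly in this range, $\varphi_v(z-m)\le e^{O(n)}\varphi_{2v_1}(z)$. Also,
$$\mathbb E\Big[q_*(Y)^{-1}\int_{|z|>L\sqrt n}\varphi_{2v_1}\,dK_Y\Big]\le\mathbb P\big(|\mathcal N(0,2v_1I)|>L\sqrt n\big).$$
On the other hand, $\mathcal A$ contributes at least $e^{-O(n)}q_*(Y)\nu_Y(\mathcal A)$ to $q_v(Y\mid m)$.

So for a large constant $L$, with probability tending to one, the ball $|z|\le L\sqrt n$ carries at least half of every such $q_v(Y\mid m)$. Then $\frac1n\log q_v(Y\mid m)$ is within $o(1)$ of a uniformly Lipschitz function of $(v,m/\sqrt n)$. We may therefore replace $b$ by $1$ and $M_w$ by
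$$M_w^\circ=(1-w)G_0+\sqrt{w(1-w)}\,G .$$
For the same reason, an estimate for each fixed $w$ will hold uniformly in $w$.

**4. The Gaussian clouds.** Given $M_w^\circ$, the input $Z$ has law $\mathcal N(M_w^\circ,(\tau^2+w)I)$. So the fraction of $q_{\tau^2+w}(Y\mid M_w^\circ)$ contributed by $\mathcal A$ is a posterior probability of $\{Z\in\mathcal A\}$. It tends to one in probability.

Put $\alpha=(1-w)/(1+\tau^2)$. Given $(Z,Y)$, we have $M_w^\circ=\alpha Z+\sqrt{\alpha(\tau^2+w)}\,G'$ with $G'$ standard Gaussian. Writing $s=s(w)$, we obtain uniformly for $z\in\mathcal A$
$$\log\frac{\varphi_{\tau^2+w}(z-M_w^\circ)}{\varphi_{1+\tau^2}(z)}=\frac n2\log\frac{1+S}{1+Sw}+\sqrt s\,\langle G',\bar z-\bar Z\rangle-\frac s2|\bar z-\bar Z|^2+o_P(n).$$
Integrate against $\nu_Y$ and apply (F1), with $J$ computed from $\mu_2$. Uniformly in $w$,
$$\log\frac{q_{\tau^2+w}(Y\mid M_w^\circ)}{q_*(Y)}=\frac n2\log\frac{1+S}{1+Sw}-J_{\bar Z}(s(w))+o_P(n).\tag{6}$$

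**5. The data.** Under the old law, the fraction of $p(Y\mid O)$ contributed by $\mathcal A$ is also a posterior probability of $\{Z\in\mathcal A\}$. So it too tends to one. Uniformly for $z\in\mathcal A$ and $x$ in the shell,
$$\log\frac{\varphi_{\tau^2}(z-Ox)}{\varphi_{1+\tau^2}(z)}=\frac n2\log(1+S)+H_{P_*}\big((O\bar x,\bar z)\big)+n+o(n).$$
Let $O_2$ be an independent uniform rotation, and put $O_1=O_2O$. Then
$$\log\frac{p(Y\mid O)}{q_*(Y)}=\frac n2\log(1+S)-\frac n2\,\Phi^{\mu_1\otimes\mu_2}\big(P_*,(O_1,O_2),0\big)+o_P(n).$$

Given $(X,Z,Y)$, the Haar density of $(O_1,O_2)$ depends only on $\langle O_1\bar X,O_2\bar Z\rangle$. This inner product equals $\rho_*n+o_P(n)$. So the value of $\Phi$ above is $F_{(\bar X,\bar Z)}(P_*,\Gamma_*)+o_P(1)$.

Given $Y$ and $\{Z\in\mathcal A\}$, the pair $(\bar X,\bar Z)$ has law $\mu_1\otimes\mu_2$. Proposition A.4 is uniform over these laws, so it applies conditionally. Together with (6), it gives
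$$\log p(Y\mid O)=\max_w\big\{\log q_{\tau^2+w}(Y\mid M_w)-\kappa_X(w)\big\}+o_P(n).\tag{7}$$
Subtracting both sides from $\log q_{\tau^2}(Y\mid OX)$ proves the theorem. ∎

### A.5 Proofs of the Corollaries

Given $X$, the vector $OX$ is within $O_P(1)$ of an $\mathcal N(0,bI)$ vector. Hence $OX-M_w$ is within $O_P(1)$ of an $\mathcal N(0,wI)$ vector that is independent of the channel's noise. The estimates below hold for each fixed $w/b$, and then uniformly by equicontinuity.

*Proof of Corollary 3.5.* Take $Y=Z+X'$. By (F1),
$$-\log q_{\tau^2+w}(Y\mid M_w)=\tfrac n2\log\big(2\pi e(\tau^2+w)\big)+J'_{X'}\big(1/(\tau^2+w)\big)+o_P(n),$$
$$-\log p(Y\mid O)=\tfrac n2\log(2\pi e\tau^2)+J^+_{OX+X'}(S)+o_P(n).$$
Substitute both into (7). ∎

*Proof of Corollary 3.6.* Take $Y=AZ+\tau(I-AA^\top)^{1/2}W'$, with $W'$ an independent standard Gaussian. Then $q_{\tau^2+w}(\cdot\mid m)$ is the law $\mathcal N(Am,\tau^2I+wAA^\top)$. Both quadratic forms in $\iota_w$ equal $k+O_P(\sqrt n)$. So $\iota_w=\frac12\log\det(I+wAA^\top/\tau^2)+o_P(n)$. ∎

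*Proof of Corollary 3.7.* Observe in addition $dr_t=X\,dt+d\beta_t$ on $[0,h]$. Let $\jmath$ be the information density of $r$ given $(O,Y)$.

(1) By (F1), $\jmath=J_X^{\rm post}(h)+o_P(n)$, and the information density of $r$ alone is $J_X(h)+o_P(n)$. Apply (F1) and the chain rule to one further Gaussian observation. This shows that the law of $X$ given $r$ has area function $J_X(h+s)-J_X(h)+o_P(n)$ at $X$, uniformly on $[0,S]$.

Now apply Theorem 3.3 to that law. The quantities $\iota_w$ are unchanged. So the information density of $(r,Y)$ given $O$ is $\mathcal F(h)+o_P(n)$. It also equals $\iota+\jmath$, and $\iota=\mathcal F(0)+o_P(n)$.

(2) We may project the candidates onto the ball of radius $\sqrt{Bn}$. Consider the uniform mixture of the densities $\mathcal N(hc,hI)$ over the list. By Markov's inequality, its value at $r_h$ exceeds the true conditional density given $(O,Y)$ by a factor of at most $O_P(1)$. Keeping only the nearest candidate gives $\jmath\le\frac h2\min_c|X-c|^2+o_P(n)$. Now use part 1.

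(3) Let $c(r)=\frac1h\int_0^h\mathbb E[X\mid O,Y,r_{\le t}]\,dt$. By (F3) and Jensen's inequality, $\frac h2|X-c(r)|^2\le\jmath+o_P(n)$. By (F1), $\jmath\le2Bhn+o_P(n)$.

Fix $\varepsilon>0$. With probability tending to one, the event
$$\big\{|X-c(r)|^2\le\mathcal E_h+\varepsilon n,\ \ \jmath\le\tfrac52Bhn\big\}$$
has conditional probability at least $1/2$ given $(X,O,Y,G)$. By a change of measure, it has probability at least $\frac12e^{-5Bhn/2}$ under the law of $r$ given $(O,Y)$ alone. Draw $\lceil e^{3Bhn}\rceil$ independent paths from that law and list their values $c(r)$. With probability tending to one, some path lies in the event. ∎
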